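\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\title{The cost of approximating sparse degree-based ERGMs by mixtures of independent-edge graphs}
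\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a sparse Exponential Random Graph Model with statistic $\sum_j f(d_j)$ can be approximated by a mixture of $K$ arbitrary random graphs with independent edges. We assume that $|f(i)|=o(i\log i)$ or that $f$ is non-increasing, and that the model has a single phase, which excludes at most countably many values of the edge parameter. For $\log K=o(n\log n)$ we compute the optimal Kullback--Leibler divergence per vertex in the limit. If $f$ is concave, no such mixture improves on one Erd\H{o}s--R\'enyi graph to leading order. For approximation in total variation, the number of components needed is $1$ if $f$ is linear, $e^{(r_*+o(1))n}$ with an explicit $r_*>0$ if $f$ is not linear and $e^{f}$ is a Stieltjes moment sequence, and $n^{\Theta(n)}$ otherwise.
\end{abstract}

\section{Introduction}

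Dependence between the edges of a network is commonly modelled in one of two ways. An Exponential Random Graph Model (ERGM) lets the edges interact directly. A latent variable model makes them independent given hidden features, so that its law is a mixture of product measures. For dense graphs the two approaches are close. Chatterjee and Diaconis \cite{CD} showed that many dense ERGMs resemble mixtures of Erd\H{o}s--R\'enyi graphs. Eldan \cite{El} and Eldan and Gross \cite{EG} showed that ERGMs built from subgraph counts are mixtures of independent-edge graphs, up to a small fraction of the edges, with a mixing variable that carries a small fraction of the entropy. See \cite{Au} for general Gibbs measures, and \cite{Wi} for finer comparisons with Erd\H{o}s--R\'enyi models. Structure theorems of this kind reach some polynomially small edge densities \cite{EG,CoD}, but they need the degrees to grow.

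For bounded average degree, Mukherjee \cite{Muk} analyzed the ERGMs whose statistic is a sum of a function of the degrees. This class contains the alternating $k$-star and the geometrically weighted degree of \cite{SPRH}. He found the limiting free energy and degree distribution. Since the latter is not Poisson, he concluded that these models do not behave like the Erd\H{o}s--R\'enyi mixtures of the dense theory \cite[Remark 1.6]{Muk}. This leaves open whether his description of the degrees can be upgraded to a structure theorem for the whole graph, as in \cite{El,EG}, by allowing many inhomogeneous components.

This paper determines how far such an upgrade can go. One qualitative obstruction is well known: sparse inhomogeneous random graphs defined by a kernel have mixed Poisson degrees \cite{BJR}. Here the components may have arbitrary edge probabilities, and the answers are quantitative. We find the exact trade-off between the number of components and the loss in log likelihood, for mixtures with $e^{o(n\log n)}$ components. We also find the number of components needed for a good approximation in total variation. For each standard statistic this number is $e^{\Theta(n)}$ for one sign of the coefficient and $n^{\Theta(n)}$ for the other.

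\subsection{Outline of the paper}

Section \ref{sec:model} recalls the model, and Section \ref{sec:main} states the results. Section \ref{sec:ex} applies them to the statistics considered in \cite{Muk}. The main tool is an entropy inequality comparing a random graph with its individual degrees. It is stated in Section \ref{sec:proofs} along with the other lemmas. The theorems are deduced in Section \ref{sec:thms}, and the lemmas are proved in Section \ref{sec:lems}.

\subsection{The model}\label{sec:model}

\begin{defn}
Let $\cG_n$ be the set of simple graphs on $\{1,\dots,n\}$, identified with their edge sets. For $G\in\cG_n$ write $E(G)$ for the number of edges, ${\bf d}(G)=(d_j(G))_{j\le n}$ for the degrees, and $\mu_n^G$ for their empirical distribution. Put $\mu[\psi]:=\sum_i\mu(i)\psi(i)$.

Call $f:\N_0\to\mathbb{R}$ \emph{admissible} if $f(0)=0$, and either $|f(i)|=o(i\log i)$ or $f$ is non-increasing. For $\beta>0$ and $n>\beta$ set
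\begin{equation}\label{eq:model}
\Q_n(G):=\Big(\frac{\beta}{n}\Big)^{E(G)}\Big(1-\frac{\beta}{n}\Big)^{\binom n2-E(G)}e^{n\mu_n^G[f]-Z_n(\beta,f)},
\end{equation}
where $Z_n(\beta,f)$ normalizes. For $v\ge0$ let $\sigma_v(i):=v^ie^{f(i)-Z(v)}/i!$, with $Z(v)$ chosen to make $\sigma_v$ a probability measure on $\N_0$. Let $m(v)$ be its mean.
\end{defn}

The following is the only result about \eqref{eq:model} that we take from the literature.

\begin{thm}[{\cite[Theorem 1.4 and Lemma 3.5]{Muk}}]\label{thm:muk}
If $f$ is admissible, then $Z_n(\beta,f)/n$ converges to the finite number
\begin{equation}\label{eq:J}
J(\beta,f)=\sup_{v\ge0}\Big\{Z(v)-m(v)\log v+\frac{m(v)}2\log(\beta m(v))-\frac{m(v)+\beta}2\Big\}.
\end{equation}
The supremum is attained, and every maximizer is positive and satisfies $v^2=\beta m(v)$. If $u$ is the only maximizer, then $\mu_n^G[\psi]\to\sigma_u[\psi]$ in $\Q_n$-probability whenever $|\psi(i)|=o(i\log i)$.
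\end{thm}

Throughout the paper we work under the single-phase assumption
\begin{equation}\label{A}
f\text{ is admissible, and \eqref{eq:J} has a unique maximizer }u.\tag{A}
\end{equation}
We write $\sigma:=\sigma_u$ and $m:=m(u)$. Thus $u^2=\beta m$ and $J(\beta,f)=Z(u)-(m+\beta)/2$.

For a given admissible $f$, uniqueness fails for at most countably many $\beta$. Indeed, $J(\beta,f)+\beta/2$ is a supremum of affine functions of $\log\beta$ with slopes $m(v)/2$. Wherever this convex function is differentiable, all maximizers have the same $m(v)$, and hence the same $v=\sqrt{\beta m(v)}$. If $f$ is also concave, uniqueness holds for every $\beta$. In that case, since $\sigma_v$ increases stochastically with $v$,
\begin{equation}\label{eq:concave}
Z'(v)=\frac{m(v)}{v}=\sum_{i}\sigma_v(i)e^{f(i+1)-f(i)}\quad\text{is non-increasing in }v,
\end{equation}
so it equals $v/\beta$ at most once.

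\subsection{Statement of main results}\label{sec:main}

We write $D(\cdot\|\cdot)$ for Kullback--Leibler divergence, $H$ for entropy, $I$ for mutual information and $\cL$ for the law of a random variable. The Poisson distribution with mean $\lambda\ge0$ is denoted by $\pi_\lambda$.

\begin{defn}
For $p\in[0,1]^{\binom n2}$, let $\G_p$ be the law under which each pair $e$ is an edge with probability $p_e$, independently. Let $\cM_n(K)$ be the set of mixtures of at most $K$ such laws. For $\eps\in(0,1)$ put
$$K_n(\eps):=\min\{K:\ \|\Q_n-\M\|_{TV}\le\eps\text{ for some }\M\in\cM_n(K)\}.$$
A sequence of mixtures, with arbitrary mixing measures, is called \emph{diffuse} if $\sum_ep_e^2=o(n)$ uniformly over the components.
\end{defn}

A block model with $n^{o(1)}$ hidden classes has $e^{o(n\log n)}$ components, whatever its connection probabilities. A latent space model of any dimension is diffuse if $\max_ep_e=o(1)$ and $\sum_ep_e=O(n)$ uniformly in the latent positions. The quantity $\sum_e p_e^2$ is, up to normalization, the overlap of \cite{CMST}.

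The constants in our results depend only on the degree law $\sigma$.

\begin{defn}\label{def:const}
For a random pair $(\Lambda,X)\in[0,\infty)\times\N_0$, let $\cE(\Lambda,X):=\E\, D(\cL(X|\Lambda)\|\pi_\Lambda)$. For $r\in[0,\infty]$ define
$$\Delta(r):=\inf\{\cE(\Lambda,X):\ X\sim\sigma,\ I(\Lambda;X)\le r\}.$$
Also define
$$\tau:=\inf\{\E A:\ A+\Poi(\Lambda)\sim\sigma\}.$$
Here $(A,\Lambda)\in\N_0\times[0,\infty)$ has an arbitrary joint law, and $\Poi(\Lambda)$ has law $\pi_\Lambda$ given $(A,\Lambda)$.

Call $f$ \emph{Stieltjes} if $e^{f(i)}=\int x^i\,\omega(dx)$ for all $i\ge0$, for some measure $\omega$ on $[0,\infty)$. By Lemma \ref{lem:onedim}, this holds exactly when $\sigma$ is the law of $X=\Poi(\Lambda)$ for some $\Lambda$, whose law is then unique. In this case put $r_*:=I(\Lambda;X)$.
\end{defn}

The first theorem gives the loss in log likelihood of the best mixture.

\begin{thm}\label{thm:KL}
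Assume \eqref{A}.
\begin{enumerate}
\item[(a)] If $\log K_n=o(n\log n)$ and $n^{-1}\log K_n\to r\in[0,\infty]$, then
$$\lim_{n\to\infty}\frac1n\inf_{\M\in\cM_n(K_n)}D(\Q_n\|\M)=\Delta(r).$$
\item[(b)] Every diffuse sequence $\M_n$ satisfies $\liminf_n n^{-1}D(\Q_n\|\M_n)\ge\Delta(\infty)$, and this constant is optimal.
\item[(c)] $\Delta(\infty)$ is the minimum of $D(\sigma\|\nu)$ over mixed Poisson laws $\nu$. It is zero if and only if $f$ is Stieltjes.
\end{enumerate}
\end{thm}

For concave $f$, latent variables give no first order gain.

\begin{cor}\label{cor:concave}
Let $f$ be admissible, concave and not linear, and let $\beta>0$. Then $\Delta(r)=D(\sigma\|\pi_m)>0$ for all $r\in[0,\infty]$. This loss per vertex is achieved by a single Erd\H{o}s--R\'enyi law. No diffuse sequence, and no sequence of mixtures with $e^{o(n\log n)}$ components, achieves a smaller one.
\end{cor}

The second theorem counts the components needed to reproduce the model.

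\begin{thm}\label{thm:TV}
Assume \eqref{A}, and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $f$ is linear, then $K_n(\eps)=1$.
\item[(b)] If $f$ is Stieltjes and not linear, then $n^{-1}\log K_n(\eps)\to r_*\in(0,\infty)$.
\item[(c)] If $f$ is not Stieltjes, then $0<\tau\le m$ and
$$\frac\tau2\le\liminf_{n\to\infty}\frac{\log K_n(\eps)}{n\log n}\le\limsup_{n\to\infty}\frac{\log K_n(\eps)}{n\log n}\le\tau-\frac{\tau^2}{2m}.$$
If $\inf_{i\ge1}f(i)/i=-\infty$, both bounds equal $m/2$. Otherwise both are less than $m/2$.
\item[(d)] The lower bounds in (b) and (c) hold for any $K_n$ with the following weaker property: some $\M_n\in\cM_n(K_n)$ can be coupled with $\Q_n$ so that, with probability bounded away from zero, the two graphs differ in $o(n)$ edges.
\end{enumerate}
\end{thm}

\begin{remark}
Listing the typical graphs one by one takes $n^{(m/2+o(1))n}$ components. So in case (c), naming the component costs a positive fraction of the description length of the graph, even if $o(n)$ edges may be altered. This rules out a low-complexity decomposition for these models.

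Case (c) arises for every statistic other than the edge count. A Stieltjes function is convex, by the Cauchy--Schwarz inequality. Hence if $f$ is not linear, then for at least one choice of sign, $\theta f$ fails to be Stieltjes for all $\theta$ of that sign.
\end{remark}

\subsection{Scope for future work}

When $0<\tau<m$, the bounds in Theorem \ref{thm:TV}(c) differ by the factor $2-\tau/m$, and we do not determine the exact constant. The lower bound lets an edge that is fixed by the component serve both of its endpoints. In the construction, each vertex chooses its fixed edges on its own. We also leave open the parameters at which \eqref{eq:J} has several maximizers, and statistics that depend on larger neighborhoods.

\section{Some examples}\label{sec:ex}

Additive constants in $f$ do not affect the model and are ignored here. Whenever $f$ is not concave, $\beta$ is assumed to satisfy \eqref{A}.

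\subsection{Geometrically weighted degree and alternating $k$-star}

Let $f(i)=\theta(\gamma^i-1)$ with $0<\gamma<1$. For $\theta>0$ we have $e^{f(i)}=\E(\gamma^Y)^i$ with $Y\sim\pi_\theta$, an expansion that appears in \cite[Section 2.1]{Muk}. So $f$ is Stieltjes, and $K_n(\eps)=e^{(r_*+o(1))n}$, where $r_*$ is computed from
$$\P(\Lambda=u\gamma^k)\propto\frac{\theta^k}{k!}e^{u\gamma^k},\qquad k\ge0.$$
For $\theta<0$ the function $f$ is strictly concave. Then $K_n(\eps)=n^{\Theta(n)}$ and Corollary \ref{cor:concave} applies, however small $|\theta|$ is. The alternating $k$-star is a positive multiple of this statistic plus a linear term. A linear term affects neither concavity nor the Stieltjes property, so the same dichotomy holds for it.

\subsection{Yule, logarithmic and polynomial statistics}

Let $f=\theta g$, where $g(x)$ is one of
$$\prod_{l=0}^{k-1}\frac1{x+c+l},\qquad-\sum_{l=1}^k\log(x+l),\qquad-x^\alpha,$$
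with $k\ge1$, $c>0$ and $0<\alpha<1$. In each case $-g'$ is completely monotone. For $\theta>0$ it follows that $e^{\theta g}$ is a Laplace transform \cite[Section XIII.4]{Fe}, so $f$ is Stieltjes and $K_n(\eps)=e^{\Theta(n)}$. For $\theta<0$ the function $f$ is strictly concave, and $K_n(\eps)=n^{\Theta(n)}$.

\subsection{Isolated vertices}

Let $f(i)=\theta1_{i=0}$. For $\theta>0$ this is Stieltjes, with $\omega$ supported on $\{0,1\}$. For $\theta<0$ it is concave, and
$$\tau=1-e^u\sigma(0)=\frac{(1-e^\theta)(e^u-1)}{e^u+e^\theta-1}.$$
To see this, note that $\sigma(i)=O(u^i/i!)$ forces $\Lambda\le u$ in any representation $A+\Poi(\Lambda)\sim\sigma$. Hence $\sigma(0)\ge e^{-u}\P(A=0)$, and so $\E A\ge1-e^u\sigma(0)$. Equality is attained with $A\in\{0,1\}$, by the identity
$$(e^u+e^\theta-1)\sigma(i)=e^{\theta+u}\pi_u(i)+(1-e^\theta)\int_0^ue^\lambda\pi_\lambda(i-1)\,d\lambda.$$

\subsection{Penalized star counts}

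Let $f(i)=\theta\binom ik$ with $k\ge2$ and $\theta<0$. This function is non-increasing and concave, and $f(i)/i\to-\infty$. Thus $\log K_n(\eps)\sim\frac m2n\log n$ for every $\beta$. To leading order, no mixture is more economical than the list of typical graphs.

\section{Proofs of main results}\label{sec:proofs}

For a bounded random vector $V=(V_k)$ of non-negative integers, define
$$\cC(V):=D\Big(\cL(V)\,\Big\|\,\bigotimes_k\pi_{\E V_k}\Big).$$
A random graph is viewed as the vector of its edge indicators. Since each edge enters two degrees, Shearer's inequality gives $\sum_j\cC(d_j(\Gamma))\le2\,\cC(\Gamma)$ for any random graph $\Gamma$. That would lose half of the constant in Theorem \ref{thm:KL}. The first lemma removes the factor $2$ when edges are individually unlikely and degrees are nearly pairwise independent.

\begin{lem}\label{lem:key}
For every $L\ge1$ and $\delta>0$ there is a constant $B=B(L,\delta)$ with the following property. Let $\Gamma\in\cG_n$ be a random graph with maximum degree at most $L$. For $e=\{i,j\}$ let $q_e:=\P(e\in\Gamma)$, and let $t_e$ be the total variation distance between $\cL(d_i(\Gamma),d_j(\Gamma))$ and the product of its marginals. Then
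$$\sum_{j=1}^n\cC(d_j(\Gamma))\le\cC(\Gamma)+\delta n+B\sum_eq_e(q_e+t_e).$$
\end{lem}

The remaining lemmas assume \eqref{A}. The next two collect facts about $\sigma$ and $\Q_n$.

\begin{lem}\label{lem:onedim}
\begin{enumerate}
\item[(a)] $\cE(\Lambda,X)$ and $I(\Lambda;X)$ are weakly lower semicontinuous in $\cL(\Lambda,X)$. Both infima in Definition \ref{def:const} are attained, the first by a pair with $\Lambda=\E[X|\Lambda]$.
\item[(b)] $\Delta$ is finite and non-increasing, and it is continuous on $(0,\infty]$. Also $\Delta(0)=D(\sigma\|\pi_m)$, and $\Delta(\infty)=\min_\nu D(\sigma\|\nu)$ over mixed Poisson laws $\nu$.
\item[(c)] The following are equivalent: $f$ is Stieltjes; $\sigma$ is mixed Poisson; $\Delta(\infty)=0$; $\tau=0$. If they hold, then the mixing law is unique, $\Delta(r)=0$ exactly when $r\ge r_*$, and $0<r_*<\infty$ unless $f$ is linear.
\item[(d)] $\tau\le m$, with equality if and only if $\inf_{i\ge1}f(i)/i=-\infty$.
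\end{enumerate}
\end{lem}

\begin{lem}\label{lem:typical}
Put $c_\sigma:=\sum_i\sigma(i)\log(i!\sigma(i))$. There are sets $\cT_n\subset\cG_n$ with $\Q_n(\cT_n)\to1$ such that, uniformly over $G\in\cT_n$,
\begin{align}
&\sum_i(1+i)|\mu_n^G(i)-\sigma(i)|\to0,\label{T1}\\
&\log\Q_n(G)\le-E(G)\log(mn)+n(c_\sigma+m/2)+o(n),\label{T2}\\
&\log\Q_n({\bf d}={\bf d}(G))\le-nH(\sigma)+o(n).\label{T3}
\end{align}
Further, if $0\le\psi(i)=o(i\log i)$, then $\mu_n^G[\psi]$ is uniformly integrable under $\Q_n$.
\end{lem}

The lower bound is stated for general laws, so that it also applies after edges are altered.

\begin{lem}\label{lem:lower}
Let $G\sim\bS_n$ be random graphs for which the degree of a uniform vertex converges in law to $\sigma$, with mean tending to $m$. Suppose that
\begin{equation}\label{eq:generic}
H({\bf d}(G))\ge nH(\sigma)-o(n),\qquad H(G)\ge(m/2-o(1))\,n\log n.
\end{equation}
Let $\M_n\in\cM_n(K_n)$ with $\limsup n^{-1}\log K_n\le r\le\infty$. If $\log K_n=o(n\log n)$, or if $\M_n$ is diffuse, then $\liminf n^{-1}D(\bS_n\|\M_n)\ge\Delta(r)$. The same holds along subsequences.
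\end{lem}

The last lemma writes $\Q_n$ as an exact mixture. For $A=0$ it is an auxiliary variable representation of the kind used for the two-star model in \cite{PN,MX}. The step from an exact mixture to a finite one is the soft covering argument of \cite{Wy,HV}.

\begin{lem}\label{lem:rep}
Let $X=A+\Poi(\Lambda)\sim\sigma$, and let $\kappa_i:=\cL(A,\Lambda\,|\,X=i)$. Given $G\sim\Q_n$, independently for each vertex $j$, draw $(A_j,\Lambda_j)\sim\kappa_{d_j(G)}$ and then a uniform set $S_j$ of $A_j$ edges of $G$ at $j$. Put $F:=\bigcup_jS_j$ and $W:=(\Lambda_1,\dots,\Lambda_n,F)$.
\begin{enumerate}
\item[(a)] Given $W$, the graph $G$ has law $\G_p$, where $p_e=1$ for $e\in F$, and otherwise
$$\frac{p_{ij}}{1-p_{ij}}=\frac{\Lambda_i\Lambda_j}{m(n-\beta)}.$$
\item[(b)] Suppose each $\cL(W|G=g)$ has a density $\phi_g$ with respect to a probability measure $\Pi_n$, and that $\P(\log\phi_G(W)\le R_n)\to1$. Then for each $\eps\in(0,1)$ we have $K_n(\eps)\le\lceil n^2e^{R_n}\rceil$ for large $n$.
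\end{enumerate}
\end{lem}

\subsection{Proofs of Theorem \ref{thm:KL}, Corollary \ref{cor:concave} and Theorem \ref{thm:TV}}\label{sec:thms}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
Part (c) is contained in Lemma \ref{lem:onedim}. By Lemma \ref{lem:typical}, the laws $\bS_n=\Q_n$ satisfy the hypotheses of Lemma \ref{lem:lower}. By Carath\'eodory's theorem, a diffuse mixture can be rewritten as a finite diffuse mixture. This gives the lower bounds in (a) and (b).

For the upper bounds, take a pair with $X\sim\sigma$ and $\Lambda=\E[X|\Lambda]$, and write $I_0:=I(\Lambda;X)$. Expanding the definition of $\cE$ gives
\begin{equation}\label{eq:expand}
\cE(\Lambda,X)=I_0+c_\sigma+m-\E[\Lambda\log\Lambda].
\end{equation}
All terms are finite, because $\sigma$ has exponential moments. Fix $\delta>0$, and let $\tilde\Lambda:=\min\{k,(\lfloor k\Lambda\rfloor+1)/k\}$. This variable takes finitely many positive values, and for large $k$,
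$$\frac{(\E\tilde\Lambda)^2}{2m}\le\frac m2+\delta,\qquad\E[X\log\tilde\Lambda]=\E[\Lambda\log\tilde\Lambda]\ge\E[\Lambda\log\Lambda]-\delta.$$
Then choose $L$ with $\E[X1_{X\ge L}]\log k\le\delta$.

By \eqref{T1}, each $G\in\cT_n$ admits a joint type within $o(1)$ of $\cL(\tilde\Lambda,X\wedge L)$ whose second marginal is the type of $(d_j(G)\wedge L)_j$. Say that a vector $\lambda$ \emph{matches} $G$ if $(\lambda_j,d_j(G)\wedge L)_j$ has this joint type. By Stirling's formula, a vector of independent copies of $\tilde\Lambda$ matches $G$ with probability
$$e^{-nI(\tilde\Lambda;X\wedge L)-o(n)}\ge e^{-nI_0-o(n)}.$$
There are at most $(L+1)^n$ truncated degree sequences. A union bound therefore gives a set $\mathcal W$ of at most $e^{n(I_0+\delta)}$ vectors that contains a match for every $G\in\cT_n$.

For $\lambda\in\mathcal W$ let $\G^\lambda$ have independent edges with odds $\lambda_i\lambda_j/(mn)$, as in \cite{BDM}. Let $\M_n$ be the uniform mixture of these laws. For every graph $G$,
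\begin{equation}\label{eq:rankone}
\log\G^\lambda(G)\ge\sum_jd_j(G)\log\lambda_j-E(G)\log(mn)-\frac{(\sum_j\lambda_j)^2}{2mn}.
\end{equation}
For $G\in\cT_n$, keeping only a matching component gives
$$\log\M_n(G)\ge-E(G)\log(mn)+n\big(\E[\Lambda\log\Lambda]-m/2-I_0-5\delta\big)-o(n).$$
Together with \eqref{T2} and \eqref{eq:expand}, this shows that $n^{-1}\log(\Q_n/\M_n)\le\cE(\Lambda,X)+5\delta+o(1)$ on $\cT_n$. On all of $\cG_n$, \eqref{eq:model} and \eqref{eq:rankone} bound the same quantity by $\mu_n^G[\psi]$, where $\psi(i)=f^+(i)+C(1+i)$ for a constant $C$. By uniform integrability,
$$\limsup_n n^{-1}D(\Q_n\|\M_n)\le\cE(\Lambda,X)+5\delta.$$

If $r>0$, apply this to an optimal pair for $\Delta(r')$ with $r'<r$. Let $\delta\downarrow0$ and then $r'\uparrow r$. If $r=0$, take $\tilde\Lambda=\Lambda\equiv m$, so that $\M_n$ is a single Erd\H{o}s--R\'enyi law. This proves (a). The mixtures constructed are diffuse, which proves optimality in (b).
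\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:concave}]
By \eqref{eq:concave}, the function $s\mapsto Z(us)-Z(u)=\log\sum_i\sigma(i)s^i$ is concave. It therefore lies below its tangent $m(s-1)$ at $s=1$. For $\nu=\int\pi_\lambda\,\xi(d\lambda)$, Jensen's inequality gives
$$D(\sigma\|\pi_m)-D(\sigma\|\nu)\le\log\sum_i\sigma(i)\frac{\nu(i)}{\pi_m(i)}=\log\int e^{m-\lambda}\sum_i\sigma(i)\Big(\frac\lambda m\Big)^i\xi(d\lambda)\le0.$$
(This is the optimality criterion for mixtures of \cite{Li}.) Hence $\Delta(\infty)=\Delta(0)=D(\sigma\|\pi_m)$, which is positive because $f$ is not linear. The rest follows from Theorem \ref{thm:KL}, applied along subsequences, and from the case $r=0$ of its proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:TV}]
If $f$ is linear, then $\Q_n$ is an Erd\H{o}s--R\'enyi law, which gives (a). The assertions about the values of $r_*$ and $\tau$ follow from Lemma \ref{lem:onedim}.

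We prove the lower bounds in the form (d). This contains the total variation case, by maximal coupling. So let $G\sim\Q_n$ and $G'\sim\M_n$ be coupled so that
$$\mathcal A_n:=\{G\in\cT_n,\ |G\triangle G'|\le k_n\}$$
has probability at least $c>0$ for large $n$, where $k_n=o(n)$. Let $\cT_n'$ be the set of graphs within $k_n$ edits of $\cT_n$. Uniformly on $\cT_n'$, the empirical degree law tends to $\sigma$ and the average degree tends to $m$. There are $n^{o(n)}$ graphs within $k_n$ edits of a given one. Hence \eqref{T2} gives, uniformly in $g$,
\begin{equation}\label{eq:atom}
\P(\mathcal A_n,\ G'=g)\le n^{-(m/2-o(1))n}.
\end{equation}

\emph{Lower bound in (b).} Let $\bS_n:=\cL(G'|\mathcal A_n)$. An $\ell^1$ ball of radius $2k_n$ in $\mathbb Z^n$ has $e^{o(n)}$ points. So by \eqref{T3}, every degree sequence has $\bS_n$-probability at most $e^{-nH(\sigma)+o(n)}$. With \eqref{eq:atom}, this verifies \eqref{eq:generic}. Also $\bS_n\le\M_n/c$, so $D(\bS_n\|\M_n)\le\log(1/c)$. If $n^{-1}\log K_n\to r<\infty$ along a subsequence, Lemma \ref{lem:lower} gives $\Delta(r)=0$. Thus $r\ge r_*$.

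\emph{Lower bound in (c).} Call a component $p$ \emph{light} if $\sum_ep_e\le mn$. By Chebyshev's inequality, $\G_p(\cT_n')\to0$ uniformly over the other components. For light $p$ let $F_p:=\{e:p_e>(\log n)^{-1/2}\}$, so that $|F_p|\le mn\sqrt{\log n}$. We claim that for every $\delta>0$,
\begin{equation}\label{eq:claim}
\sup_{p\text{ light}}\G_p\big(\{g\in\cT_n':\ |g\cap F_p|\le(\tau/2-\delta)n\}\big)\to0.
\end{equation}

Suppose not. Then along a subsequence there are light $p$ and sets $F\subset F_p$ with $|F|\le(\tau/2-\delta)n$, such that $\G_p(\cT_n'\mid g\cap F_p=F)$ is bounded away from zero. Under this conditional law, $d_j(g)$ equals $a_j:=d_j(F)$ plus a sum of independent indicators. Each indicator has mean at most $(\log n)^{-1/2}$, and the total means $\lambda_j$ satisfy $\sum_j\lambda_j\le2mn$. Le Cam's Poisson approximation bound and the Efron--Stein inequality give
$$\Big|\E\mu_n^g(i)-\frac1n\sum_j\pi_{\lambda_j}(i-a_j)\Big|\le\frac{2m}{\sqrt{\log n}},\qquad\mathrm{Var}\,\mu_n^g(i)\le\frac{4m}n.$$
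It follows that $n^{-1}\sum_j\pi_{\lambda_j}(i-a_j)\to\sigma(i)$ for every $i$. The empirical laws of $(a_j,\lambda_j)$ are tight, and any limit point satisfies $A+\Poi(\Lambda)\sim\sigma$ and $\E A\le\tau-2\delta$. This contradicts the definition of $\tau$, and proves \eqref{eq:claim}.

Hence, with probability at least $c-o(1)$, the event $\mathcal A_n$ holds and $G'$ has at most $((m-\tau)/2+2\delta)n$ edges outside $F_p$ for some light component $p$. The number of graphs with the latter property is at most
$$K_n\,2^{mn\sqrt{\log n}}\,n^{((m-\tau)/2+2\delta+o(1))n}.$$
By \eqref{eq:atom}, we get $K_n\ge n^{(\tau/2-2\delta-o(1))n}$. Now let $\delta\downarrow0$.

\emph{Upper bound in (b).} Apply Lemma \ref{lem:rep} with $A=0$, so that $F=\emptyset$, and with $\Pi_n=\cL(\Lambda)^{\otimes n}$. Then
$$\log\phi_G(W)=\sum_j\log\frac{\pi_{\Lambda_j}(d_j(G))}{\sigma(d_j(G))}.$$
Fix $L$. By \eqref{T1} and the law of large numbers in each degree class, the terms with $d_j(G)\le L$ sum to
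$$n\sum_{i\le L}\sigma(i)D\big(\cL(\Lambda|X=i)\|\cL(\Lambda)\big)+o_P(n)\le nr_*+o_P(n).$$
For the other terms, the bound $\pi_\lambda(i)^2\le\binom{2i}i\pi_\lambda(2i)$ gives
$$\E\Big[\frac{\pi_\Lambda(i)}{\sigma(i)}\,\Big|\,X=i\Big]\le\binom{2i}i\frac{\sigma(2i)}{\sigma(i)^2}=e^{\psi(i)},\qquad\psi(i):=Z(u)+f(2i)-2f(i).$$
By Markov's inequality given $G$, these terms sum to at most $n\mu_n^G[\psi1_{(L,\infty)}]+\log n$ with probability at least $1-1/n$. Since $f$ is convex, $f(i)\ge if(1)$. With admissibility this gives $|f(i)|=o(i\log i)$, and the same then holds for $\psi$. By Theorem \ref{thm:muk}, $\mu_n^G[\psi1_{(L,\infty)}]$ converges in probability to $\sigma[\psi1_{(L,\infty)}]$, which tends to $0$ as $L\to\infty$. So Lemma \ref{lem:rep}(b) applies with $R_n=n(r_*+\delta)$ for every $\delta>0$.

\emph{Upper bound in (c).} Apply Lemma \ref{lem:rep} with $\E A=\tau$, so that $\E\Lambda=m-\tau$. Take
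$$\Pi_n:=\bar\kappa^{\otimes n}\otimes\G_{1/n},\qquad\bar\kappa:=\sum_{i\ge0}2^{-i-1}\cL(\Lambda|X=i),$$
where $\G_{1/n}$ has all edge probabilities equal to $1/n$. Then $\phi_G(W)\le2^{n+2E(G)}/\G_{1/n}(F)$. Hence $\log\phi_G(W)\le|F|\log n+O(n)$ for $G\in\cT_n$.

It remains to bound $|F|$. For fixed $L$, \eqref{T1} and Chebyshev's inequality give $n^{-1}\sum_j(\Lambda_j\wedge L)\to\E[\Lambda\wedge L]$ in probability. By Lemma \ref{lem:rep}(a), given $W$ the count $|G\setminus F|$ is a sum of independent indicators, with mean at least
$$\frac{1-o(1)}{mn}\Big(\sum_{i<j}(\Lambda_i\wedge L)(\Lambda_j\wedge L)-L^2|F|\Big)=\frac{n(\E[\Lambda\wedge L])^2}{2m}+o_P(n).$$
Apply Chebyshev's inequality and take $L$ large. For any $\delta>0$, with probability tending to one,
$$\frac{|F|}n\le\frac m2-\frac{(m-\tau)^2}{2m}+\delta=\tau-\frac{\tau^2}{2m}+\delta.$$
Lemma \ref{lem:rep}(b) completes the proof.
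\end{proof}

\subsection{Proofs of Lemmas \ref{lem:key}--\ref{lem:rep}}\label{sec:lems}

\begin{proof}[Proof of Lemma \ref{lem:key}]
We interpolate by thinning. Let $V$ be a bounded vector of non-negative integers with means $v_k$. Let $V_s$ be obtained by keeping each unit of $V$ independently with probability $s$. For $v_k>0$ and $0<s<1$, define the reduced size-biased vector $V_s^k$ by
$$\P(V_s^k=y):=\frac{(y_k+1)\P(V_s=y+1_k)}{sv_k},$$
where $1_k$ is the $k$th unit vector. Coordinates with mean zero are ignored. The function $\cC(V_s)$ is continuous on $[0,1]$ and vanishes at $0$. On $(0,1)$ it satisfies
\begin{equation}\label{eq:debruijn}
\frac d{ds}\cC(V_s)=\sum_kv_kD\big(\cL(V_s^k)\|\cL(V_s)\big).
\end{equation}
In one dimension this is \cite[Lemma 3]{Yu}, and the general case is similar. The support of $V_s$ is a finite down-set that does not depend on $s\in(0,1)$. For a fixed function $\varphi$ on it,
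$$\frac d{ds}\E\varphi(V_s)=\sum_kv_k\E[\varphi(V_s^k+1_k)-\varphi(V_s^k)].$$
Let $\varphi_s$ be the log likelihood ratio of $\cL(V_s)$ to $\bigotimes_k\pi_{sv_k}$. The two laws have the same means, so $\E[\partial_s\varphi_s(V_s)]=0$. Also $\varphi_s(y+1_k)-\varphi_s(y)=\log(\P(V_s^k=y)/\P(V_s=y))$. This proves \eqref{eq:debruijn}.

For a scalar $V\in\{0,\dots,L\}$ with mean $v$, we have $\cC(V)=v-v\log v+\E\log V!-H(V)$. This is continuous in $\cL(V)$. So there is $\eta=\eta(L,\delta)\in(0,1)$ such that for all such $V$,
\begin{equation}\label{eq:eta}
\cC(V)\le\cC(V_{1-\eta})+\delta,\qquad\text{and}\qquad\cC(V)\le\delta\ \text{ if }v<\eta.
\end{equation}
Let $\lambda_j:=\E d_j(\Gamma)$ and $S:=\{j:\lambda_j\ge\eta\}$, and fix $s\in(0,1-\eta]$. Note that $d_j(\Gamma_s)$ is an $s$-thinning of $d_j(\Gamma)$. For $j\in S$ define, on the support of $d_j(\Gamma_s)$,
$$a_j(x):=\frac{(x+1)\P(d_j(\Gamma_s)=x+1)}{s\lambda_j\P(d_j(\Gamma_s)=x)}.$$
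For $j\notin S$ put $a_j\equiv1$. For a graph $g$, abbreviate $a_j(d_j(g))$ to $a_j(g)$. Then $\E a_j(\Gamma_s)=1$. Comparing consecutive binomial probabilities gives $a_j\le L/((1-s)\lambda_j)$ for $j\in S$. Hence $a_j\le L/\eta^2$ for all $j$. Set $B:=L^2/\eta^4$.

Consider $e=\{i,j\}$. Modify the thinning by giving $e$ two independent coins, one for each endpoint. This changes the pair of thinned degrees with probability at most $q_e$. The modified pair consists of conditionally independent thinnings of $d_i(\Gamma)$ and $d_j(\Gamma)$, so its law is within $t_e$ of the product of its marginals. Therefore
$$\E[a_i(\Gamma_s)a_j(\Gamma_s)]\le1+B(q_e+t_e).$$
The variational formula for divergence, with test function $\log(a_ia_j)$, now gives
\begin{equation}\label{eq:DV}
D\big(\cL(\Gamma_s^e)\|\cL(\Gamma_s)\big)\ge\E\log a_i(\Gamma_s^e)+\E\log a_j(\Gamma_s^e)-B(q_e+t_e).
\end{equation}
For each vertex $j$,
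$$\sum_{e\ni j}q_e\P(d_j(\Gamma_s^e)=x)=\frac{x+1}s\,\P(d_j(\Gamma_s)=x+1).$$
So for $j\in S$, the one-dimensional case of \eqref{eq:debruijn} yields
$$\sum_{e\ni j}q_e\E\log a_j(\Gamma_s^e)=\frac d{ds}\cC(d_j(\Gamma_s)).$$
Multiply \eqref{eq:DV} by $q_e$, sum over $e$, and apply \eqref{eq:debruijn} to $\Gamma$. The result is
$$\frac d{ds}\cC(\Gamma_s)\ge\sum_{j\in S}\frac d{ds}\cC(d_j(\Gamma_s))-B\sum_eq_e(q_e+t_e).$$
Integrate over $(0,1-\eta)$. The lemma follows from \eqref{eq:eta} and from $\cC(\Gamma_{1-\eta})\le\cC(\Gamma)$, which is a consequence of \eqref{eq:debruijn}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:onedim}]
(a) The quantities $\cE$ and $I$ are the divergences of $\cL(\Lambda,X)$ from $\cL(\Lambda,\Poi(\Lambda))$ and from $\cL(\Lambda)\otimes\cL(X)$ respectively. Both reference laws are weakly continuous in $\cL(\Lambda,X)$, and divergence is jointly lower semicontinuous.

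The map $\lambda\mapsto D(\mu\|\pi_\lambda)$ is minimized at the mean of $\mu$. So by convexity and data processing, replacing $\Lambda$ by $\E[X|\Lambda]$ increases neither $\cE$ nor $I$. After this replacement $\E\Lambda=m$, which gives tightness and hence a minimizer. The replacement can then be applied to the minimizer itself. For $\tau$, tightness follows from $\E A+\E\Lambda=m$. The constraint is weakly closed, and $\E A$ is lower semicontinuous.

(b) By (a), $\Delta(0)=D(\sigma\|\pi_m)<\infty$. With the law of $X$ fixed, $\cE$ and $I$ are convex in the joint law. So $\Delta$ is convex, and hence continuous on $(0,\infty)$. It is constant on $[H(\sigma),\infty]$.

Data processing gives $\cE(\Lambda,X)\ge D(\sigma\|\cL(\Poi(\Lambda)))$. Conversely, let $\nu=\int\pi_\lambda\,\xi(d\lambda)$ with $D(\sigma\|\nu)<\infty$. Draw $X\sim\sigma$, and then draw $\Lambda$ from $\pi_\lambda(X)\xi(d\lambda)/\nu(X)$. The chain rule gives $D(\sigma\|\nu)=\cE(\Lambda,X)+D(\cL(\Lambda)\|\xi)\ge\cE(\Lambda,X)$.

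(c) The identity $\sigma=\int\pi_\lambda\,\xi(d\lambda)$ is equivalent to
$$e^{f(i)}=\int(\lambda/u)^ie^{Z(u)-\lambda}\,\xi(d\lambda)\quad\text{for all }i,$$
and it forces $\xi$ to have total mass one. So $\sigma$ is mixed Poisson exactly when $f$ is Stieltjes. The other two equivalences hold because the infima are attained. The generating function of $\sigma$ determines the Laplace transform of $\xi$, so $\xi$ is unique. Hence only one joint law with $X\sim\sigma$ has $\cE=0$, and $\Delta(r)=0$ exactly when $r\ge r_*$. Finally $r_*\le H(\sigma)<\infty$. If $r_*=0$, then $\Lambda=\E[X|\Lambda]$ is constant, so $\sigma$ is Poisson and $f$ is linear.

(d) Every representation has $\E A=m-\E\Lambda$, and $\Lambda\equiv0$ is allowed. Suppose $\E\Lambda>0$ in some representation. Then $\P(A=a,\ x\le\Lambda\le y)>0$ for some $a$ and some $0<x<y$. This gives $\sigma(i)\ge cx^i/i!$ for $i\ge a$, with $c>0$, and so $f(i)/i$ is bounded below.

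Conversely, if $e^{f(i)}\ge x^i$ for all $i$ and some $x>0$, then $\sigma\ge e^{ux-Z(u)}\pi_{ux}$. Represent this part of $\sigma$ by $(A,\Lambda)=(0,ux)$, and the remainder with $\Lambda=0$. Then $\E\Lambda>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
Apply Theorem \ref{thm:muk} to indicators of points and to $\psi(i)=i$. By Scheff\'e's lemma, the sum in \eqref{T1} tends to zero in probability. Also $\mu_n^G[f]\le\sigma[f]+o_P(1)$. If $|f(i)|=o(i\log i)$, this follows from Theorem \ref{thm:muk}. If $f$ is non-increasing, it follows by truncation, since $f\le0$. In both cases $\sigma[|f|]<\infty$. Choose $\cT_n$ so that these two errors are uniformly $o(1)$ on it.

Since $J(\beta,f)=Z(u)-(m+\beta)/2$, on $\cT_n$ we have
$$\log\Q_n(G)\le E(G)\log(\beta/n)+n\big(\sigma[f]-Z(u)+m/2\big)+o(n).$$
This is \eqref{T2}, because $\beta=u^2/m$ and $c_\sigma=m\log u+\sigma[f]-Z(u)$.

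By exchangeability, $\Q_n({\bf d}={\bf d}(G))$ is at most the reciprocal of the number of rearrangements of $(d_j(G)\wedge L)_j$. This number is $e^{nH(X\wedge L)+o(n)}$, where $X\sim\sigma$. Letting $L\to\infty$ gives \eqref{T3}.

For the last claim we may assume $\psi(0)=0$. Then $f^++\psi$ is admissible, and Theorem \ref{thm:muk} gives
$$\E_{\Q_n}e^{n\mu_n^G[\psi]}\le e^{Z_n(\beta,f^++\psi)-Z_n(\beta,f)}\le e^{Cn}.$$
Hence $\Q_n(\mu_n^G[\psi]>C+t)\le e^{-nt}$ for all $t>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Passing to a subsequence, assume that $n^{-1}D(\bS_n\|\M_n)\to\ell<\infty$. Write $\M_n=\sum_w\alpha_w\G_{p^w}$. Draw $G\sim\bS_n$, and then draw $W=w$ with probability $\alpha_w\G_{p^w}(G)/\M_n(G)$. The chain rule gives
$$\E\,D(\cL(G|W)\|\G_{p^W})\le D(\bS_n\|\M_n).$$
Fix $L\ge1$. Let $\Gamma$ be $G$ with all edges at vertices of degree greater than $L$ removed. Below, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $L$ fixed. The symbol $\eps_L$ denotes constants, free of $n$, that tend to $0$ as $L\to\infty$. We write $\cC(\cdot|Y)$ for the average of $\cC$ under the conditional laws given $Y$.

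\emph{Step 1: making the degrees nearly pairwise independent.} We use the pinning argument of \cite{Mo,RT}. Put $x_j:=d_j(\Gamma)$ and $k:=\lceil n/L\rceil$. For any vertices $i,j_1,\dots,j_k$, the chain rule gives
$$\sum_{t=1}^kI(x_i;x_{j_t}\,|\,W,x_{j_1},\dots,x_{j_{t-1}})\le\log(L+1).$$
Average this over independent uniform choices of the vertices. We obtain a deterministic set $S$ with $|S|\le n/L$ such that $Y:=(W,(x_j)_{j\in S})$ satisfies
\begin{equation}\label{eq:pin}
\sum_{i,j}I(x_i;x_j|Y)\le nL\log(L+1),\qquad H(Y|W)\le n\eps_L.
\end{equation}
Let $q_e:=\P(e\in G|Y)$, and let $\kl$ denote the divergence between Bernoulli laws. Conditioning on $Y$ instead of $W$ raises the expected divergence from $\G_{p^W}$ by $H(Y|W)$. Thus
\begin{equation}\label{eq:split}
\E\,D(\cL(G|Y)\|\G_q)+\E\sum_e\kl(q_e,p_e^W)\le n(\ell+\eps_L)+o(n).
\end{equation}

\emph{Step 2: $\E\sum_eq_e^2=o(n)$.} Since $\kl(a,b)\ge a\log(a/b)-a$, for every array $p$ and every $\eta<e^{-2}$ we have
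$$\sum_eq_e^2\le\eta\sum_eq_e+\#\{e:p_e>\eta^2\}+\frac2{\log(1/\eta)}\sum_e\kl(q_e,p_e).$$
Note that $\E\sum_eq_e=(m/2+o(1))n$. In the diffuse case take $p=p^W$. For fixed $\eta$ the middle term is $o(n)$, and the last sum has mean $O(n)$ by \eqref{eq:split}. Now let $\eta\downarrow0$.

If instead $\log K_n=o(n\log n)$, take $p\equiv1/n$ and $\eta=n^{-1/2}$. The middle term vanishes, and by \eqref{eq:generic},
$$\E\sum_e\kl(q_e,1/n)\le\E\,D(\cL(G|Y)\|\G_{1/n})\le\E[E(G)]\log n+O(n)-H(G)+H(Y)=o(n\log n).$$

\emph{Step 3: passing from the graph to its degrees.} A zero-one vector $V$ with means $v_k$ has $\cC(V)=\sum_k(v_k-v_k\log v_k)-H(V)$. Therefore
$$\cC(G|Y)-\E\,D(\cL(G|Y)\|\G_q)=\E\sum_e\big(q_e+(1-q_e)\log(1-q_e)\big)\le\E\sum_eq_e^2=o(n).$$
Let $q_e':=\P(e\in G\setminus\Gamma|Y)$, $M:=\E[E(G)]$ and $M':=\E|G\setminus\Gamma|$. The degree of a uniform vertex is uniformly integrable, so $M'\le n\eps_L+o(n)$. The pair $(\Gamma,G\setminus\Gamma)$ and the graph $G$ determine each other. With $h$ the binary entropy function, data processing and Jensen's inequality give
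$$\cC(\Gamma|Y)\le\cC\big((\Gamma,G\setminus\Gamma)\,|\,Y\big)=\cC(G|Y)+\E\sum_eq_eh(q_e'/q_e)\le\cC(G|Y)+Mh(M'/M).$$
Combined with \eqref{eq:split}, this shows that $\cC(\Gamma|Y)\le n(\ell+\eps_L)+o(n)$.

Now apply Lemma \ref{lem:key} to $\cL(\Gamma|Y)$ with $\delta=1/L$, noting that $\P(e\in\Gamma|Y)\le q_e$. By \eqref{eq:pin} and Pinsker's inequality, $\E\sum_et_e^2=O(n)$. By Step 2 and the Cauchy--Schwarz inequality, $\E\sum_eq_e(q_e+t_e)=o(n)$. Hence
\begin{equation}\label{eq:degrees}
\frac1n\sum_j\cC(d_j(\Gamma)|Y)\le\ell+\eps_L+o(1).
\end{equation}

\emph{Step 4: reduction to one vertex.} Let $\rho$ be an independent uniform vertex. Put $X_n:=d_\rho(G)$, $X_n':=d_\rho(\Gamma)$ and $\Lambda_n:=\E[X_n'|\rho,Y]$. By \eqref{eq:degrees} and convexity of divergence, $\cE(\Lambda_n,X_n')\le\ell+\eps_L+o(1)$. Further,
$$I(\Lambda_n;X_n)\le H(X_n)-\frac1n\sum_jH(d_j(G)|Y)\le H(X_n)-\frac{H({\bf d}(G))}n+\frac{H(Y)}n\le r+\eps_L+o(1).$$
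The last step uses \eqref{eq:generic}, \eqref{eq:pin} and $\limsup H(X_n)\le H(\sigma)$. The latter holds because $\E X_n\to m$ and divergence from a fixed geometric law is lower semicontinuous.

Finally, $\P(X_n\ne X_n')\le2M'/n$ and $\E\Lambda_n\le m+o(1)$. Let $L\to\infty$ slowly with $n$. Along a subsequence, $(\Lambda_n,X_n)$ and $(\Lambda_n,X_n')$ converge weakly to the same pair $(\Lambda,X)$, with $X\sim\sigma$. By Lemma \ref{lem:onedim}(a), $I(\Lambda;X)\le r$ and $\cE(\Lambda,X)\le\ell$. Thus $\ell\ge\Delta(r)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
(a) The density of $\kappa_i$ with respect to $\cL(A,\Lambda)$ is $\pi_\lambda(i-a)/\sigma(i)$. For $a\le i$, with the convention $0^0=1$,
$$e^{f(i)}\,\frac{\pi_\lambda(i-a)}{\sigma(i)}\binom ia^{-1}=e^{Z(u)-\lambda}\,a!\,u^{-a}\Big(\frac\lambda u\Big)^{i-a}.$$
So given all the triples $(A_j,\Lambda_j,S_j)$, the probability of a graph $G$ is proportional to
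$$1\{G\supset F\}\Big(\frac\beta{n-\beta}\Big)^{E(G)}\prod_j\Big(\frac{\Lambda_j}u\Big)^{d_j(G)-A_j}.$$
Adding an edge $\{i,j\}$ to a graph containing $F$ multiplies this by $\beta\Lambda_i\Lambda_j/(u^2(n-\beta))$. Since $u^2=\beta m$, the conditional law is the stated $\G_p$. It depends on the triples only through $W$.

(b) Write $P_w:=\cL(G|W=w)$, and let $\bar\phi$ be the density of $\cL(W)$ with respect to $\Pi_n$. By Bayes' rule, $P_W(G)/\Q_n(G)=\phi_G(W)/\bar\phi(W)$. Since $\P(\bar\phi(W)<1/n)\le1/n$, we get
$$\P\big(P_W(G)>b\,\Q_n(G)\big)\to0,\qquad b:=ne^{R_n}.$$
Let $W_1,\dots,W_K$ be independent copies of $W$, and put $\M:=K^{-1}\sum_kP_{W_k}$. By (a), $\M\in\cM_n(K)$. Split each $P_w(g)$ according to whether it exceeds $b\,\Q_n(g)$. The part that exceeds it has expected total mass $o(1)$. The other part has variance at most $b\,\Q_n(g)^2$. Therefore
$$\E\sum_g|\M(g)-\Q_n(g)|\le o(1)+\sqrt{b/K}.$$
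For $K=\lceil n^2e^{R_n}\rceil$ the right side tends to zero. So for large $n$, some realization of $\M$ is within $\eps$ of $\Q_n$.
\end{proof}

\end{document}
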